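# Private Learning for All but $d$ Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun, Nissim, Stemmer and Vadhan proved that threshold functions over an infinite domain cannot be released or properly learned with differential privacy. Their tracing attack identifies one individual. We ask how many individuals must lose their privacy when a task is privately impossible. An algorithm has $k$ *exposures* if each run names at most $k$ rows and satisfies $(\varepsilon,\delta)$ differential privacy for every row it does not name.

We show that every class of VC dimension $d$, over any domain, can be learned to any accuracy with $d$ exposures. The learner is proper and agnostic, and its sample complexity is polynomial. The bound is exact: $d$-dimensional thresholds require $d$ exposures, even for improper learners with arbitrarily many samples. Earlier techniques give bounds that either grow with the accuracy or are at least quadratic in $d$ (exponential for proper learners). The upper bound also holds with the VC density in place of the VC dimension. For releasing thresholds, the optimal error with $k$ exposures tends to $1/(2k+2)$ as the database grows.

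## 1 Introduction

Bun, Nissim, Stemmer and Vadhan [BNSV15] showed that no differentially private algorithm can find an *interior point* of a database over an infinite ordered domain, that is, a point between its minimum and maximum. They deduced the same for releasing and properly learning thresholds. It is now known that a class is privately learnable exactly when its Littlestone dimension is finite [ALMM19, BLM20]. This excludes intervals, boxes and halfspaces over the reals.

These theorems do not say how much damage is unavoidable. The interior point fingerprinting code of [BNSV15] accuses one user, and no attack can do better: publishing a random row solves the problem and reveals nothing about the other rows. The parameter $\delta$ does not record this. Publishing one random row and publishing the whole database with probability $1/n$ are both $(0,1/n)$-differentially private.

In this paper we count the individuals who are harmed. For learning, the worst-case answer is exactly the VC dimension.

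### 1.1 Differential Privacy with Exposures

Write $D\sim_i D'$ if two databases of $n$ rows agree outside row $i$.

**Definition 1.1.** Let $M$ be a randomized algorithm that outputs a pair $(y,E)$, where $E\subseteq[n]$ and $|E|\le k$. It is *$(\varepsilon,\delta)$-differentially private with $k$ exposures* if for every $i$, every $D\sim_i D'$, and every event $T$,
$$\Pr[M(D)\in T\text{ and }i\notin E]\le e^{\varepsilon}\Pr[M(D')\in T]+\delta .$$
It has *exposure rate* $\rho$ if $\Pr[i\in E]\le\rho$ for all $D$ and $i$.

The case $k=0$ is ordinary differential privacy. The set $E$ depends on both the data and the coins. Since it is part of the output, the choice of whom to expose must itself protect everyone else. Measuring privacy after the output is drawn follows [LNRWW17, RW21], but we know of no earlier study of the smallest possible $k$.

In the introduction, $\varepsilon$ is an arbitrary positive constant and $\delta=n^{-\log n}$.

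### 1.2 Private PAC Learning

The *exposure number* of a class $C$ is the least $k$ such that, for every accuracy $\alpha$, confidence $\beta$ and all large $n$, there is a PAC learner for $C$ with $k$ exposures. Let $d=\mathrm{VC}(C)$. Two lines of work bear on this quantity.

The first is learning with public data. One can expose $\tilde O(d/\alpha)$ random rows and treat them as public [ABM19]. This count grows as $\alpha\to0$, and $\Omega(1/\alpha)$ public rows are necessary for agnostic learning whenever the Littlestone dimension is infinite [ABM19].

The second is sample compression. Selecting privately among the hypotheses that a scheme reconstructs exposes only the rows that the scheme keeps. Boosting gives approximate schemes of size $O(d\log(1/\alpha))$. The best known size independent of $\alpha$ is $O(d^2\log^2d)$ [CGJ+26], and the conjectured $O(d)$ [FW95] is open. Proper schemes have worst-case size $2^{\Theta(d)}$ [Che26, PSC27].

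Information released privately about the remaining rows removes all of this overhead.

**Theorem 1.2.** *Every class of VC dimension $d$ has a proper agnostic learner with $d$ exposures and sample complexity $\tilde O(d/\alpha^2+d^4/\alpha)$.*

**Theorem 1.3.** *The class of $d$-dimensional thresholds over an infinite ordered domain, which has VC dimension $d$, has exposure number exactly $d$.*

The upper bound extends to the *VC density*, the infimum of all $v$ such that $C$ induces $O(m^v)$ labelings on $m$ points. This is at most $d$ and can be far smaller.

**Theorem 1.4.** *The exposure number of a class is at most the integer part of its VC density. Affine halfspaces in $\mathbb R^d$ have exposure number exactly $d$, and axis-aligned boxes in $\mathbb R^d$ have exposure number exactly $2d$.*

These bounds also limit membership inference. Voitovych et al. [VHA+25] showed that VC classes can be learned so that a sound tracer identifies $O(d\log^2n)$ training examples. Against our learner, a tracer with false positive rate $o(1/n)$ identifies at most $d+o(1)$ in expectation (Observation 2.5).

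### 1.3 Private Query Release

Releasing thresholds means estimating, for all $t$ at once, the fraction of rows that are at most $t$. Here the number of exposures must grow with the accuracy, and we determine the tradeoff.

**Theorem 1.5.** *Over an infinite ordered domain, the smallest error with which all thresholds can be released with $k$ exposures tends to $1/(2k+2)$ as $n\to\infty$.*

### 1.4 Techniques

Fix an arbitrary well-ordering of $C$. A concept $h$ is *isolated* by a set $A$ of rows if every earlier concept that agrees with $h$ on $A$ disagrees with it on many rows. Isolation is insensitive to any single row outside $A$, and only polynomially many concepts are isolated. A variant of the choosing mechanism [BNS13, BNSV15] can therefore output an isolated concept while exposing only $A$.

Our main step is to show that every concept is close to one isolated by $d$ rows. Take a random subsample, and consider the first concept inducing each of its labelings. If such a concept cannot be isolated by $d$ rows, then on average nearly $d+1$ sampled rows are each essential to its being first. Each essential row contributes an edge to the one-inclusion graph. That graph has at most $d$ edges per vertex [HLW94], so isolated concepts must exist. Weighting the vertices, as in [Hau95], finds one near any given concept.

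Choosing the first consistent concept was used by Steinke and Zakynthinou [SZ20] to bound conditional mutual information. Small sets that separate a concept from *all* preferred concepts appear in preference-based teaching [GRSZ17] and in the private learner of [MY26] for Littlestone classes. In general such teaching sets cannot have size $O(d)$ [HS26]. We need to exclude only nearby concepts, and may perturb the target.

The lower bounds use the Ramsey argument of [ALMM19], together with Hilbert's inequality as applied by Dharangutte and Sanyal [DS26]. We refine their argument so that each change in the algorithm's predictions is charged to the exposure of one particular row. Placing independent thresholds on separate axes follows [BNSV15, DS26].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. Throughout, $C\subseteq\{0,1\}^X$ has VC dimension $d$, with $1\le d<\infty$, and $\prec$ is a fixed well-ordering of $C$. The *trace* of a concept on a list of points is the labeling it induces. By Sauer's lemma, the maximum number $\Pi_C(n)$ of traces on $n$ points is at most $(n+1)^d$.

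To avoid measurability issues, PAC statements concern countably supported distributions. They extend to all distributions when a countable subclass of measurable concepts has the same finite traces as $C$.

**Lemma 2.1** [HLW94]. *If $V\subseteq\{0,1\}^m$ has VC dimension at most $d$, then at most $d|V|$ pairs in $V$ are at Hamming distance one.*

These pairs are the edges of the *one-inclusion graph*. A subset of a finite set is *$p$-random* if it includes each element independently with probability $p$.

**Lemma 2.2** (Margulis–Russo formula). *Let $\mathcal F$ be an upward closed family, and let $P(p)$ be the probability that a $p$-random set $S$ lies in $\mathcal F$. Then $pP'(p)$ is the expected number of $i\in S$ with $S\in\mathcal F$ and $S\setminus\{i\}\notin\mathcal F$.*

**Lemma 2.3** (Hilbert's inequality). *For real vectors $\xi,\chi$, we have $\big|\sum_{a\ne b}\xi_a\chi_b/(a-b)\big|\le\pi\|\xi\|_2\|\chi\|_2$.*

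**Lemma 2.4** (Chernoff bound). *A binomial variable with mean $\mu$ lies in $[\mu/2-L,\,2\mu+L]$ with probability at least $1-2e^{-L}$.*

A *tracer* receives an algorithm's output and a record, and decides whether to accuse the record.

**Observation 2.5.** *Let $M$ be $(\varepsilon,\delta)$-differentially private with $k$ exposures, and run it on $n$ i.i.d. rows. A tracer that accuses a fresh record with probability at most $\xi$ accuses at most $k+n(e^\varepsilon\xi+\delta)$ rows in expectation.*

*Proof.* Compare with the database in which row $i$ is resampled. By Definition 1.1, row $i$ is accused but not exposed with probability at most $e^\varepsilon\xi+\delta$. Now sum over $i$. ∎

## 3 The Isolation Problem

### 3.1 Definition

Fix points $x_1,\dots,x_m\in X$, possibly with repetitions, and let $\operatorname{diff}(g,h)=\{i:g(x_i)\ne h(x_i)\}$.

**Definition 3.1.** The *isolation* of $h\in C$ by $A\subseteq[m]$ is
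$$\operatorname{iso}(h,A)=\min\{|\operatorname{diff}(g,h)| : g\prec h,\ \operatorname{diff}(g,h)\cap A=\emptyset\},$$
where $\min\emptyset=\infty$.

**Theorem 3.2.** *Suppose $C$ has at most $\Pi$ traces on $x_1,\dots,x_m$. Let $s\ge1$, and let the integer $k$ and the number $\Gamma$ satisfy one of the following:*

1. *$k\ge d$ and $\Gamma=16\left(\frac{k+1}{k+1-d}\right)^2\ln\big((2d+1)\Pi\big)$;*
2. *$k\ge0$ and $\Gamma=3(2\Pi)^{1/(k+1)}\ln(2\Pi)$.*

*Then for every $c\in C$ there are $h\in C$ and $A\subseteq[m]$ with*
$$|A|\le k,\qquad \operatorname{iso}(h,A)>s,\qquad |\operatorname{diff}(h,c)|\le s\Gamma .$$

### 3.2 Leaders and Pivotal Points

To prove the theorem, keep only the first concept with each trace on $x_1,\dots,x_m$, and replace $c$ by its representative. The isolation of a remaining concept does not change, because every deleted concept has an earlier representative with the same trace. We may therefore assume $|C|\le\Pi$.

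Say that $h$ *leads* $S\subseteq[m]$ if $h$ is the first concept with its trace on $S$. Equivalently, $S$ meets $\operatorname{diff}(g,h)$ for every $g\prec h$. This property is upward closed in $S$.

An index $i\in S$ is *pivotal* for $h$ if $h$ leads $S$ but does not lead $S\setminus\{i\}$. Let $\operatorname{piv}(h,S)$ count these indices; it is zero when $h$ does not lead $S$. Call $h$ *crowded* if $\operatorname{iso}(h,A)\le s$ for every $A$ with $|A|\le k$. We must find a concept near $c$ that is not crowded.

**Lemma 3.3.** *Let $h$ be crowded, and let $S$ contain each index $i$ independently with probability $p_i\le p$. Then*
$$\mathbb E[\operatorname{piv}(h,S)]\ge(k+1)(1-ps)\Pr[h\text{ leads }S].$$

*Proof.* We explore $S$ by membership queries. Start with $A=\emptyset$, and repeat the following step $k+1$ times.

> Take the first $g\prec h$ for which $\operatorname{diff}(g,h)$ avoids $A$ and has size at most $s$. Query the elements of $\operatorname{diff}(g,h)$ in increasing order until one is found in $S$, and add it to $A$. If none is found, halt.

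A suitable $g$ always exists, since $h$ is crowded and $|A|\le k$ at the start of each step. Let $Q$ be the set of queried indices, so $|Q|\le(k+1)s$. If $h$ leads $S$, then every step finds a new element, and $|Q\cap S|=k+1$.

Let $F_i$ be the event that $i\in Q$ and $h$ leads $S\setminus\{i\}$. Whether $i$ is ever queried is determined by the answers for other indices. Hence $F_i$ is independent of the event $i\in S$. Also, $F_i$ implies that $h$ leads $S$. It follows that
$$\sum_i\Pr[i\in S\text{ and }F_i]\le p\sum_i\Pr[F_i]\le p(k+1)s\Pr[h\text{ leads }S].$$
When $h$ leads $S$, each of the $k+1$ indices $i\in Q\cap S$ is pivotal unless $F_i$ occurs. Taking expectations proves the lemma. ∎

For a bound in the other direction, fix $\theta\in(0,1)$ and define the weight
$$w(h,S)=\theta^{|\operatorname{diff}(h,c)\cap S|}.$$

**Lemma 3.4.** *For every $S\subseteq[m]$,*
$$\sum_h w(h,S)\operatorname{piv}(h,S)\le\frac d\theta\sum_{h\text{ leads }S}w(h,S).$$

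*Proof.* Identify the traces on $S$ with their leaders. If $i$ is pivotal for $h$, then some $g\prec h$ has $\operatorname{diff}(g,h)\cap S=\{i\}$. The leader with the trace of $g$ also precedes $h$. Thus $(h,i)$ determines an edge of the one-inclusion graph in direction $i$ whose later endpoint is $h$. Different pairs determine different edges.

The weights at the ends of an edge differ by a factor of $\theta$. The left side is therefore at most $\theta^{-1}$ times the sum, over edges, of the smaller endpoint weight. For $t>0$, let $V_t$ be the set of vertices of weight at least $t$. By Lemma 2.1, $V_t$ spans at most $d|V_t|$ edges. Integrating over $t$ bounds the sum of the smaller endpoint weights by $d$ times the total vertex weight. ∎

### 3.3 Finding an Isolated Concept

*Proof of Theorem 3.2, item 1.* Set
$$\eta=\frac{k+1-d}{4(k+1)},\qquad\theta=1-\eta,\qquad p=\frac\eta s .$$
Let $S$ be $p$-random, and put
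$$Z_h=\mathbb E\big[w(h,S)\mathbf 1\{h\text{ leads }S\}\big],\qquad Z=\sum_hZ_h .$$
We have $Z\ge1$, because the leader with the trace of $c$ always has weight $1$.

Fix $h$, and reweight the distribution of $S$ in proportion to $w(h,S)$. The result is again a product distribution, with inclusion probabilities $p$ or $p\theta/(1-p+p\theta)\le p$. For crowded $h$, Lemma 3.3 therefore gives
$$\mathbb E[w(h,S)\operatorname{piv}(h,S)]\ge(k+1)(1-\eta)Z_h .$$
Sum over crowded $h$ and apply Lemma 3.4. Since $(k+1)(1-\eta)^2\ge(k+1+d)/2$, we obtain
$$\sum_{h\text{ crowded}}Z_h\le\frac{dZ}{(k+1)(1-\eta)^2}\le\frac{2d}{2d+1}Z .$$
Hence some $h$ that is not crowded has $Z_h\ge1/((2d+1)\Pi)$. On the other hand,
$$Z_h\le\mathbb E[w(h,S)]=(1-p\eta)^{|\operatorname{diff}(h,c)|}\le\exp\big(-\eta^2|\operatorname{diff}(h,c)|/s\big).$$
These two bounds give $|\operatorname{diff}(h,c)|\le s\Gamma$. ∎

*Proof of Theorem 3.2, item 2.* Suppose that every concept in $B=\{h:|\operatorname{diff}(h,c)|\le s\Gamma\}$ is crowded. Let $N(p)$ be the expected number of concepts in $B$ that lead a $p$-random set. By Lemmas 2.2 and 3.3,
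$$pN'(p)\ge(k+1)(1-ps)N(p).$$

Let $p_0=\ln(2\Pi)/(s\Gamma)$ and $p_1=1/s$, so that $p_1/p_0=3(2\Pi)^{1/(k+1)}$. With probability at least $1-\Pi e^{-p_0s\Gamma}=1/2$, a $p_0$-random set distinguishes $c$ from every concept outside $B$. The leader with the trace of $c$ then lies in $B$, so $N(p_0)\ge1/2$.

Integrating the bound on $(\ln N)'$ from $p_0$ to $p_1$ gives
$$N(p_1)\ge\frac12\left(\frac{p_1}{ep_0}\right)^{k+1}>\Pi .$$
This contradicts $|C|\le\Pi$. ∎

## 4 PAC Learning

### 4.1 Lower Bound

**Definition 4.1.** A class $C$ *contains $\ell$ independent thresholds* if for every $N$ there are points $x_{j,t}$, for $j\in[\ell]$ and $t\in[N]$, with the following property. For all $\tau_1,\dots,\tau_\ell\in[N]$, some $c\in C$ satisfies $c(x_{j,t})=\mathbf 1\{t\le\tau_j\}$ for all $j,t$.

**Theorem 4.2.** *Suppose $C$ contains $\ell$ independent thresholds. Let $M$ be any $n$-sample learner, possibly improper, that is $(\varepsilon,\delta)$-differentially private with $k$ exposures. The supremum of its expected error over realizable distributions is at least*
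$$\frac12\left(1-\frac{k+n\delta}{\ell}\right).$$

The proof rests on a lemma that we also use for query release. Consider databases whose $i$th row consists of a *position* $t_i\in[N]$ and a *tag* from a finite set $\Lambda$. Suppose we are given test functions $\varphi_j(y,s)\in[0,1]$ for $j\in[\ell]$ and $s\in[N]$, and a set $G_D$ of outputs for each database $D$. With $(y,E)\leftarrow M(D)$, write
$$p_j(D,s)=\mathbb E[\mathbf 1\{y\in G_D\}\varphi_j(y,s)],\qquad e_i(D)=\Pr[y\in G_D\text{ and }i\in E].$$

**Lemma 4.3.** *For all $n,\ell,\Lambda,\varepsilon$, all $m\ge n+2$ and all $\eta>0$, there is an $N$ with the following property. For every $M$ satisfying Definition 1.1, and all $\varphi_j$ and $G_D$, there is a set $H\subseteq[N]$ of size $m$ such that*
$$|p_j(D,s)-p_j(D,s')|\le\eta+\sum_{i\,:\,s<t_i<s'}\big(e_i(D)+\delta\big)$$
*for every $j$, whenever $t_1,\dots,t_n,s,s'$ are distinct elements of $H$ and $s<s'$.*

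*Proof.* Let $\zeta=\eta/(3n+1)$, and choose an integer $J\ge3$ with $\pi e^\varepsilon/(\ln J-1)\le\zeta$.

A *configuration* is a pair $(D,s)$ in which $t_1,\dots,t_n,s$ are distinct. Its *pattern* consists of the tags and the relative order of these $n+1$ numbers. An $(n+1)$-subset of $[N]$ supports exactly one configuration of each pattern. Color the subset by the values $p_j(D,s)$ and $e_i(D)$, for all patterns and all $i,j$, rounded down to multiples of $\zeta$.

The number of colors does not depend on $N$ or $M$. By Ramsey's theorem, for large $N$ there is a set of $mJ$ elements whose $(n+1)$-subsets all have the same color. Split it into $m$ consecutive blocks of length $J$, and let $H$ contain the first element of each block.

Fix $D,j,s,s'$ as in the statement. For $0\le g\le n$, consider the pattern with the tags and order of $D$ in which exactly $g$ positions lie below the extra point. Let $P_g$ be the rounded value of $p_j$ that the common color records for this pattern. If row $i$ has the $g$th smallest position, we claim that
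$$|P_{g-1}-P_g|\le e_i(D)+\delta+3\zeta. \tag{1}$$
The lemma follows by summing (1) over the rows between $s$ and $s'$, and adding $\zeta$ for rounding.

To prove (1), let $t_i=u_1<\dots<u_J$ be the block of $t_i$. It contains no other position of $D$. Let $D_a$ be $D$ with $t_i$ changed to $u_a$. The configurations $(D_a,s)$ and $(D,s)$ have the same pattern, so $e_i(D_a)\le e_i(D)+\zeta$.

Let $\nu$ be the law of $y$ on input $D$. Let $\nu_a(T)$ be the probability, on input $D_a$, that $y\in T\cap G_{D_a}$ and $i\notin E$. Privacy gives $\nu_a(T)\le e^\varepsilon\nu(T)+\delta$ for all $T$. Truncating the density of $\nu_a$ at $e^\varepsilon$, we can therefore write $\nu_a$ as $f_a\nu$, with $0\le f_a\le e^\varepsilon$, plus a nonnegative measure of mass at most $\delta$. Setting $I_{ab}=\int f_a(y)\varphi_j(y,u_b)\,d\nu(y)$, we get
$$0\le p_j(D_a,u_b)-I_{ab}\le e_i(D)+\zeta+\delta .$$

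For $b<a$, the value $p_j(D_a,u_b)$ rounds to $P_{g-1}$, and $p_j(D_b,u_a)$ rounds to $P_g$. Hence
$$\big|(I_{ab}-I_{ba})-(P_{g-1}-P_g)\big|\le e_i(D)+\delta+2\zeta. \tag{2}$$
Applying Lemma 2.3 for each $y$ and integrating gives
$$\Big|\sum_{b<a}\frac{I_{ab}-I_{ba}}{a-b}\Big|\le\pi e^\varepsilon J .$$
Since $\sum_{b<a}1/(a-b)\ge J(\ln J-1)$, a weighted average of the numbers $I_{ab}-I_{ba}$ has absolute value at most $\zeta$. With (2), this proves (1). ∎

*Proof of Theorem 4.2.* Let the row with position $t$ and tag $(j,\sigma)\in[\ell]\times\{0,1\}$ stand for the example $(x_{j,t},\sigma)$. Apply Lemma 4.3 with $\varphi_j(h,s)=h(x_{j,s})$, with $G_D$ the set of all outputs, and with $m=2\ell m'$.

Split $H$ into consecutive sets $H_1^1,H_1^0,\dots,H_\ell^1,H_\ell^0$ of size $m'$. Draw an example by choosing $t\in H$ uniformly and returning $(x_{j,t},\sigma)$, where $t\in H_j^\sigma$. This distribution is realizable.

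Choose $s_j\in H_j^1$ and $s_j'\in H_j^0$ uniformly and independently of the sample. For every hypothesis $h$,
$$\sum_j\mathbb E\big[h(x_{j,s_j})-h(x_{j,s'_j})\big]=\ell\big(1-2\operatorname{error}(h)\big).$$
Except with probability $(n+2\ell)^2/m'$, these $2\ell$ numbers and the $n$ sample positions are distinct. The intervals $(s_j,s'_j)$ are disjoint, and $\sum_ie_i(D)\le k$. Lemma 4.3 therefore yields
$$\ell\big(1-2\,\mathbb E[\operatorname{error}]\big)\le k+n\delta+\ell\eta+\ell(n+2\ell)^2/m'.$$
Now take $\eta$ small and $m'$ large. ∎

An $(\alpha,\beta)$-accurate learner has expected error at most $\alpha+\beta$. Thus $k\ge\ell$ whenever $\alpha,\beta\le1/(10\ell)$ and $n\delta\le1/2$.

### 4.2 Upper Bound

For a labeled database $D$, let $\operatorname{err}_D(h)$ be the number of rows that $h$ misclassifies, and let $\mathrm{OPT}(D)=\min_{h\in C}\operatorname{err}_D(h)$.

**Theorem 4.4.** *Let $\varepsilon,\delta,\beta\in(0,1]$ and $0<\rho\le\varepsilon/4$. Let $k\le2d$ and $\Gamma$ be as in either item of Theorem 3.2, with $\Pi=\Pi_C(n)$, and put*
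$$L=\ln\frac{2(n+1)^{3d}}{\beta\delta}.$$
*There is an $(\varepsilon,\delta)$-differentially private algorithm with $k$ exposures and exposure rate $\rho$ that has the following guarantee. On every labeled database $D$ of size $n$, with probability at least $1-2\beta$, it outputs $h\in C$ with*
$$\operatorname{err}_D(h)\le\mathrm{OPT}(D)+14L\Gamma/\rho .$$

#### 4.2.1 A choosing mechanism with exposures

A *candidate* is a pair $\omega=(y,A)$ with $A\subseteq[n]$ and $|A|\le k$. A real-valued quality function $q(D,\omega)$ is *$K$-admissible* if:

1. $|q(D,\omega)-q(D',\omega)|\le2$ whenever $D\sim_iD'$ and $i\notin A$;
2. on every database, at most $K$ candidates have positive quality.

The quality may depend arbitrarily on the rows in $A$.

> **Algorithm 1: Select**
>
> 1. Draw a $\rho$-random set $R\subseteq[n]$.
> 2. Give each candidate $\omega=(y,A)$ with $A\subseteq R$ the weight $\max\{e^{\varepsilon q(D,\omega)/8}-1,\,0\}$. Give the extra outcome $(\bot,\emptyset)$ the weight $K/\delta$.
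> 3. Return an outcome with probability proportional to its weight.

The following lemma is proved in Appendix A.

**Lemma 4.5.** *Let $q$ be $K$-admissible, with $K\ge1$, and let $\varepsilon,\delta,\beta,\rho$ be as in Theorem 4.4. Then Select is $(\varepsilon,\delta)$-differentially private with $k$ exposures and exposure rate $\rho$. If some candidate with $A\subseteq R$ has quality at least*
$$r=\frac8\varepsilon\ln\frac{2K}{\beta\delta},$$
*then, given $R$, Select returns a candidate of positive quality with probability at least $1-\beta$.*

#### 4.2.2 The learner

> **Algorithm 2: IsoLearn**
>
> 1. Set $K=(n+1)^{3d}$, $r=8L/\varepsilon$ and $\Delta=12L\Gamma/\rho$.
> 2. Run Select on candidates $(h,A)$ with $h\in C$, using
> $$q(D,(h,A))=\min\big\{\operatorname{iso}(h,A),\ \mathrm{OPT}(D)+\Delta+r-\operatorname{err}_D(h)\big\}.$$
> Here isolation is computed on all $n$ points of $D$.
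> 3. Return the result, replacing $\bot$ by a fixed concept.

*Proof of Theorem 4.4.*

**Privacy.** Suppose $D\sim_iD'$ and $i\notin A$. The concepts $g\prec h$ that agree with $h$ on the rows in $A$ are the same for both databases. Each $|\operatorname{diff}(g,h)|$ changes by at most one, as do $\mathrm{OPT}$ and $\operatorname{err}(h)$. So $q$ changes by at most two.

If $q>0$, then $\operatorname{iso}(h,A)>0$, so $h$ is the first concept with its trace on $D$. There are at most $(n+1)^d$ such concepts and at most $(n+1)^k$ sets $A$. Thus $q$ is $K$-admissible, and Lemma 4.5 applies.

**Utility.** There are at most $(n+1)^{2d}$ sets of the form $B=\operatorname{diff}(g,h)$. By Lemma 2.4, with probability at least $1-\beta$ all of them satisfy
$$\rho|B|/2-L\le|B\cap R|\le2\rho|B|+L. \tag{3}$$
Assume this, and let $c$ attain $\mathrm{OPT}(D)$. Apply Theorem 3.2 to the points indexed by $R$, with $s=5L$. It provides a concept $h$ and a set $A\subseteq R$ of size at most $k$.

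Every $g\prec h$ that agrees with $h$ on $A$ has $|\operatorname{diff}(g,h)\cap R|>5L$. By (3), $|\operatorname{diff}(g,h)|>2L/\rho\ge r$. So the isolation of $h$ by $A$ on the whole database exceeds $r$.

We also have $|\operatorname{diff}(h,c)\cap R|\le5L\Gamma$. By (3) and $\Gamma\ge1$, this gives $|\operatorname{diff}(h,c)|\le\Delta$, and hence $\operatorname{err}_D(h)\le\mathrm{OPT}(D)+\Delta$.

The candidate $(h,A)$ therefore has quality at least $r$. With probability at least $1-\beta$, Select returns a candidate of positive quality. Its error is less than $\mathrm{OPT}(D)+\Delta+r\le\mathrm{OPT}(D)+14L\Gamma/\rho$. ∎

*Proof of Theorem 1.2.* Take $k=d$ and $\rho=\varepsilon/4$. Then $\Gamma=O(d^3\log n)$, so the number of excess mistakes is
$$O\left(\frac{d^3\log n\,\big(d\log n+\log(1/\beta\delta)\big)}{\varepsilon}\right).$$
By the standard uniform convergence bound, $O((d+\log(1/\beta))/\alpha^2)$ samples make all empirical errors $\alpha$-accurate with probability $1-\beta$. Combining these bounds proves the theorem. ∎

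*Proof of Theorem 1.3.* A $d$-dimensional threshold is a conjunction $\bigwedge_j\mathbf 1\{x_j\le a_j\}$. Choose $u_0<\dots<u_N$ in the domain, and let $x_{j,t}$ have $u_t$ in coordinate $j$ and $u_0$ elsewhere. These points exhibit $d$ independent thresholds. Apply Theorems 4.2 and 1.2. ∎

*Proof of Theorem 1.4.* Let $k$ be the integer part of the VC density. Then $\Pi_C(n)=O(n^v)$ for some $v<k+1$. With item 2 of Theorem 3.2, Theorem 4.4 gives $n^{v/(k+1)}\operatorname{polylog}n=o(n)$ excess mistakes. Uniform convergence again completes the upper bound.

Affine halfspaces in $\mathbb R^d$ have $O(n^d)$ traces on $n$ points [Cov65]. Writing $\mathbf e_j$ for the standard basis vectors, the points $t\mathbf e_j$ and the halfspaces $\sum_jx_j/\tau_j\le1$ exhibit $d$ independent thresholds. Boxes have VC dimension $2d$, and the points $\pm t\mathbf e_j$ exhibit $2d$ independent thresholds. ∎

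#### 4.2.3 Discussion and Open Questions

The exposure rate in Theorem 4.4 can be made as small as $\operatorname{poly}(d,\log n)/(\alpha n)$. Each run then harms at most $d$ people, and each particular person is very unlikely to be among them.

We have not optimized the sample complexity. Allowing $2d$ exposures makes $\Gamma=O(d\log n)$, which reduces the $d^4/\alpha$ term to $d^2/\alpha$. We do not know whether a nearly linear dependence on $d$ is possible with $d$ exposures. We also do not know whether $d$ exposures suffice when $\delta=0$.

For an individual class, our results place the exposure number between the number of independent thresholds and the VC density. These can differ, since Littlestone classes have exposure number zero and may have large density. A characterization for every class remains open.

## 5 Query Release

An algorithm releases thresholds with *$(\alpha,\beta)$-accuracy* if, on every $D=(x_1,\dots,x_n)$, with probability at least $1-\beta$ its answers satisfy $|y_t-\#\{i:x_i\le t\}/n|\le\alpha$ for all $t$. The following statement implies Theorem 1.5.

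**Theorem 5.1.** *Let $X$ be an infinite totally ordered set, and consider $(\varepsilon,\delta)$-differentially private algorithms with $k$ exposures.*

1. *If such an algorithm is $(\alpha,\beta)$-accurate and $n\delta<1-\beta$, then $\alpha\ge\frac1{2k+2}-\frac1{2n}$.*
2. *For $\varepsilon\le1$ and $0<\beta,\delta\le1/2$, there is such an algorithm that is $(\alpha,2\beta)$-accurate with*
$$\alpha=\frac1{2k+2}+O\left(\frac{k\log n+\log(1/\beta\delta)}{\varepsilon n}\right).$$

*Proof of item 1.* Let $w=\lfloor n/(k+1)\rfloor$, and suppose that $\alpha<w/(2n)$. Identify $[N]$ with a chain in $X$. Apply Lemma 4.3 with $m=2n+1$, with $G_D$ the set of $\alpha$-accurate outputs, and with
$$\varphi_j(y,s)=\mathbf 1\{y_s>(j-\tfrac12)w/n\},\qquad j\in[k+1].$$
List $H$ as $s_0<t_1<s_1<\dots<t_n<s_n$, and take $D=(t_1,\dots,t_n)$. Let $P=\Pr[y\in G_D]$.

Every $y\in G_D$ has $\varphi_j(y,s_{(j-1)w})=0$ and $\varphi_j(y,s_{jw})=1$. Summing the conclusion of the lemma over $j$ gives
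$$(k+1)P\le(k+1)\eta+\sum_ie_i(D)+n\delta\le(k+1)\eta+kP+n\delta .$$
For small $\eta$ this implies $P<1-\beta$, a contradiction. Hence $\alpha\ge w/(2n)$, which gives the stated bound. ∎

*Proof of item 2.* For $k=0$, answer $1/2$ to every query. For $k\ge1$, we expose $k$ approximate quantiles. Define
$$\operatorname{dev}_j(v)=\max\left\{\#\{i:x_i<v\}-\frac{jn}{k+1},\ \ \frac{jn}{k+1}-\#\{i:x_i\le v\}\right\}.$$
A candidate is a list $(i_j,v_j)_{j\in[k]}$, together with $A=\{i_1,\dots,i_k\}$. Let $\rho=\varepsilon/4$, $K=n^k$ and $\Delta=\lceil\ln(k/\beta)/\rho\rceil$, and let $r$ be as in Lemma 4.5. We may assume $\Delta\le n$, since the claim is otherwise trivial.

Give a candidate quality $\Delta+r-\max_j\operatorname{dev}_j(v_j)$ if $x_{i_j}=v_j$ for all $j$, and quality zero otherwise. This function is $K$-admissible, so running Select on it is private.

For each $j$, at least $\Delta$ rows have sorted rank within $\Delta$ of $jn/(k+1)$, and their values have $\operatorname{dev}_j\le\Delta$. With probability at least $1-ke^{-\rho\Delta}\ge1-\beta$, the set $R$ contains such a row for every $j$. By Lemma 4.5, with probability at least $1-2\beta$ the selected values all satisfy $\operatorname{dev}_j(v_j)<\Delta+r$.

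Answer the query $t$ by $(2J+1)/(2k+2)$, where $J=\#\{j:v_j\le t\}$. If $J>0$, some $j\ge J$ has $v_j\le t$. If $J<k$, some $j\le J+1$ has $v_j>t$. In all cases,
$$\frac{Jn}{k+1}-\Delta-r\le\#\{i:x_i\le t\}\le\frac{(J+1)n}{k+1}+\Delta+r .$$
The error is therefore at most $1/(2k+2)+(\Delta+r)/n$. ∎

## References

- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015; arXiv:1504.07553.
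- [CGJ+26] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- [Che26] A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502.
- [Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.
- [DS26] P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.
- [FW95] S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning, 1995.
- [GRSZ17] Z. Gao, C. Ries, H. U. Simon, S. Zilles. Preference-based teaching. JMLR, 2017.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
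- [HS26] S. Hanneke, A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
- [LNRWW17] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. NeurIPS 2017.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [PSC27] Proper sample compression requires exponential size. arXiv:2612.44200.
- [RW21] R. Redberg, Y.-X. Wang. Privately publishable per-instance privacy. NeurIPS 2021.
- [SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
- [VHA+25] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.

## Appendix A: Analysis of Select

*Proof of Lemma 4.5.* The exposed set has size at most $k$ and lies inside $R$, so the exposure rate is at most $\rho$.

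**Privacy.** Let $P_{D,R}$ be the output distribution given $R$. Fix $D\sim_iD'$, and first suppose that $i\notin R$. Write $W,W'$ for the weights on the two databases and $Z,Z'$ for their totals, including $\bot$. Let $u=e^{\varepsilon/4}\le2$.

For every candidate with $A\subseteq R$, we have $W(\omega)+1=e^{\varepsilon\max\{q(D,\omega),0\}/8}$. Admissibility gives $W(\omega)+1\le u(W'(\omega)+1)$. At most $K$ candidates have positive weight, so every set $T$ of outcomes satisfies
$$W(T)\le uW'(T)+(u-1)K .$$
The same inequality holds with the databases exchanged. Apply that version to the set of all candidates, and note that $\bot$ has weight $K/\delta\ge K$ on both databases. This gives $Z'\le uZ$. Since also $Z\ge K/\delta$,
$$P_{D,R}(T)\le u^2P_{D',R}(T)+\delta. \tag{4}$$

Now let $R$ be arbitrary, and let $T_i$ consist of the outcomes in $T$ that do not expose $i$. Removing $i$ from $R$ preserves the weight of $T_i$ and cannot increase the total weight. Hence
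$$P_{D,R}(T_i)\le P_{D,R\setminus\{i\}}(T_i).$$
The set $R\setminus\{i\}$ is distributed as $R$ conditioned on $i\notin R$. Averaging and using (4), we obtain
$$\Pr[\mathrm{Select}(D)\in T_i]\le e^{\varepsilon/2}\,\mathbb E\big[P_{D',R}(T_i)\mid i\notin R\big]+\delta\le\frac{e^{\varepsilon/2}}{1-\rho}\Pr[\mathrm{Select}(D')\in T]+\delta .$$
Finally, $1/(1-\rho)\le e^{2\rho}\le e^{\varepsilon/2}$.

**Utility.** A candidate of quality at least $r$ has weight at least $2K/(\beta\delta)-1\ge K/(\beta\delta)$. The outcome $\bot$ then has probability at most $\beta$. Every other outcome of positive weight has positive quality. ∎
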